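# Overcoming the Kolmogorov barrier for DeepONets on advection problems via rounding in mixed precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed precision lowers the cost of deep operator networks (DeepONets), and its rounding errors are usually treated as a loss to be contained. In exact arithmetic, a DeepONet with $p$ basis functions (modes) has $L^2$ error at least of order $p^{-1/(2d)}$ for the advection of a discontinuous spherical pulse in $d$ dimensions. We show that rounding in the final inner product can remove this Kolmogorov barrier, and we locate the number of modes at which it does so. We consider $d\le3$, arbitrary branch and trunk maps, pulse heights that are representable in the storage format, and sequential summation with rounding to nearest. Let $\rho$ bound the rounding error of one addition. For small $\rho$, the barrier persists up to $p=\rho^{-2d/(2d+1)}$. Between this value and $1/(8\rho)$, provided $p$ is at least nine times the stored significand length, the optimal error for $d=2,3$ is $(\rho p^{3/2})^{-1/(d-1)}$ up to a logarithmic factor. For $d=1$ it decays at least exponentially in $p\rho^{2/3}$. For large $p$ in a fixed format, the optimal error in one dimension is $2^{-\Theta(p)}$. The lower bounds hold for every summation order. As an example, 49 float16 modes with float32 accumulation reproduce a family of square waves exactly on 2048 points, where exact arithmetic needs more than 1100 modes. The results concern approximation and make no claim about training.

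## 1 Introduction

Deep operator networks (DeepONets) [2] are widely used in scientific machine learning to approximate solution operators of partial differential equations. Their cost has motivated the use of mixed precision [3]. Hayford et al. [1] found that mixed precision DeepONets save time and memory at nearly unchanged accuracy. On their square-wave advection benchmark, float32 and mixed precision both reach an error of 0.33%. Their analysis, like that of Tu et al. [4] for Fourier neural operators, treats rounding as a perturbation whose effect is to be bounded. We ask how far this conclusion can be improved: can a rounded DeepONet be substantially *more* accurate than every exact DeepONet with the same number of modes?

Advection is a natural test because the limit in exact arithmetic is known. The outputs of a DeepONet with $p$ modes lie in a $p$-dimensional space, which yields a spectral lower bound on the error [5]. For square waves, the bound is of order $p^{-1/2}$ in $L^2$, and $p^{-1}$ in $L^1$ for bounded networks [6, 7]. The existing remedies change the architecture, for example by shifting the trunk, using a nonlinear decoder, or cutting the domain [6, 8, 9].

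However, a rounded inner product is not linear. Rounding has been used as a nonlinearity in deep networks with identity activation [10–12], and rounded summation has been viewed as an ordered automaton [13]. It is also known that thresholding a matrix can raise its rank [14], and that lowering its precision can raise its small singular values [15]. We know of no earlier result that determines how the approximation power of one rounded inner product depends on its length and on the size of its rounding errors.

We address this question with the architecture left unchanged. Table 1 summarizes the results. The main construction first approximates the solution uniformly by a linear combination of modes. It then removes the remaining error by stagnation, in which small increments are rounded away. Stagnation is also one of the causes of the failure of float16 training in Ref. [1]. The linear step uses the standard sampling bound for approximate rank; see Refs. [16, 17]. The lower bound adapts the classical test of a step function against the Hilbert kernel [18].

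**Table 1: Optimal $L^2$ error in the model of Sec. 2.** Here $X=\rho p^{3/2}$ and $p_*=\rho^{-2d/(2d+1)}$. The storage format and the accumulator have $m$ and $a$ significand bits. The first two rows assume $p\rho\le1/8$.

| Number of modes | $d=1$ | $d=2,3$ |
|---|---|---|
| $p\le p_*$ | $\Theta(p^{-1/2})$ | $\Theta(p^{-1/(2d)})$ |
| $p\ge\max\{p_*,9m\}$ | between $cp^{-1/2}e^{-CX}$ and $Ce^{-cX^{2/3}}$ | $X^{-1/(d-1)}$ up to a logarithm |
| $p\ge 8/\rho+9m$ | $2^{-\Theta(p)}$ in a fixed format | at most $C2^{-c\min\{\sqrt p,\,2^a\}}$ |

Sec. 2 defines the problem and the arithmetic, and Sec. 3 gives the lower bound. Sec. 4 develops the operations used in the constructions, and Sec. 5 applies them to advection. Sec. 6 discusses limitations. The proofs are collected in the appendices.

## 2 Operator learning in mixed precision

In this section, we specify the operator, the arithmetic, and the error. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

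### 2.1 Advection equation

We consider advection with constant velocity on the periodic domain $[0,1)^d$, where $d\in\{1,2,3\}$. The initial condition is

$$v(x)=h\,\mathbf 1\{|x-\xi|\le w/2\}.$$

The center $\xi$ is uniform on $[0.3,0.7]^d$. The pair $(w,h)$ is independent of $\xi$ and may have any distribution such that $w\in[0.3,0.6]$ and $h\in[1,2)$ is a number of the storage format. For $d=1$, this is the benchmark of Ref. [1, Sec. 5.2.1] with representable heights.

The solution at the final time is a fixed translate of $v$. We absorb the translation into the trunk, so the target is $\mathcal G(v)(y)=v(y)$.

### 2.2 DeepONets with rounded accumulation

We use two binary floating-point formats. The *storage format* has $m$ significand bits, unit roundoff $u=2^{-m}$, and $\beta$ bits per word. The *accumulator* has $a$ significand bits. We assume that

$$m\le a\le3m,\qquad a\ge11,$$

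and that the normal ranges of the two formats contain $[2^{-a/2-2},2^{a/2+3}]$ and $[2^{-a},2^a]$, respectively. This covers float16 or bfloat16 with a float32 accumulator, as well as pure float16.

The branch outputs $b_1(v),\dots,b_p(v)$ and the trunk outputs $t_1(y),\dots,t_p(y)$ are arbitrary measurable functions with values in the storage format. The spectral lower bound in exact arithmetic also allows arbitrary branch and trunk maps [5, 6]. A bias counts as one mode. The network computes

$$s_0=0,\qquad s_k=\mathrm{fl}\big(s_{k-1}+b_k(v)t_k(y)\big),\tag{1}$$

where $\mathrm{fl}$ rounds to the nearest accumulator number. The output $\widehat{\mathcal G}(v)(y)$ is $s_p$ rounded to nearest in the storage format, and it is required to be finite.

The size of the rounding errors depends on the size of the partial sums. We fix a power of two $\Lambda$ with $32\le\Lambda\le2^a$ and require $|s_k|<\Lambda$ for all $k,v,y$. Each addition then has error at most

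$$\rho=2^{-a-1}\Lambda .$$

With $\Lambda=32$, the partial sums stay within a constant factor of the solution. Larger values of $\Lambda$ allow cancellation. We study

$$\mathcal E_p=\inf\Big(\mathbb E_v\int\big|\widehat{\mathcal G}(v)(y)-\mathcal G(v)(y)\big|^2\,dy\Big)^{1/2},$$

where the infimum is over all such networks with $p$ modes. We write $X=\rho p^{3/2}$.

## 3 Limits of DeepONets with small rounding errors

We first bound the improvement that rounding can produce when the total rounding error $p\rho$ is small.

**Theorem 1.** *If $p\rho\le1/8$, then*

$$\mathcal E_p\ge\begin{cases}c\,p^{-1/2}e^{-CX},&d=1,\\[2pt] c\min\{p^{-1/(2d)},\,X^{-1/(d-1)}\},&d=2,3.\end{cases}$$

*The same bounds hold for any summation order whose partial sums are below $\Lambda$ in modulus.*

*Proof.* See Appendix A. ∎

With the rounding errors set to zero, the proof recovers the barrier $cp^{-1/(2d)}$ for all $p$. The barrier also holds for all $p$ if every rounding is unbiased stochastic rounding and no overflow occurs. In that case the mean output is the exact inner product, and Jensen's inequality applies. Any improvement therefore has to use the bias of the rounding.

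## 4 Computing with rounding errors: Methods

In this section, we turn rounding into elementary operations and use them to represent binary matrices exactly.

### 4.1 Elementary operations

Put $B=\Lambda/2$ and $\Delta=2\rho\le1$. The accumulator numbers have spacing $\rho$ on $[B/2,B]$ and spacing $\Delta$ on $[B,2B]$. An increment of $\frac34\rho$ therefore takes effect just below $B$ and is lost just above it.

Every multiple of $\Delta$ below $\Lambda$ in modulus is an accumulator number, so additions within this set are exact. By the range assumptions, one mode can add

$$\lambda\,\sigma(v)\,\tau(y),\qquad \sigma,\tau\in\{0,\pm1\},\quad\lambda\in\{2^j,\,3\cdot2^j\},\quad|j|\le a+1.$$

To do so, we split the exponent $j$ evenly between the branch and the trunk. The branch can switch off any mode for a given $v$ by returning zero.

Let $H$ be $h$ rounded down to a multiple of $\Delta$. Then $H\in[1,2)$ is a storage number, and one mode can add $\pm H$.

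**Lemma 1.** *Let $s$ be a multiple of $\Delta$ with $|s|\le\Lambda/8$.*

1. *The four modes $B,\frac34\rho,\frac34\rho,-B$ map $s$ to $U(s)=s+\Delta\mathbf 1\{s<0\}$.*
2. *The four modes $B,-\frac34\rho,-\frac34\rho,-B$ map $s$ to $D(s)=s-\Delta\mathbf 1\{s\le0\}$.*
3. *There are at most $4(m-1)$ modes, independent of $y$, that map $0$ to $0$ and $H$ to $h$.*

*All partial sums are below $\Lambda$ in modulus, and no rounding ties occur.*

*Proof.* See Appendix B. ∎

### 4.2 Exact representation of binary matrices

The next result is not specific to advection. Its parameter $\Gamma$ is an upper bound on the $\gamma_2$ factorization norm.

**Theorem 2.** *Let $M$ be a matrix with $N\ge2$ entries, all in $\{0,1\}$. Suppose that $M_{ij}=\langle\alpha_i,\alpha'_j\rangle$ for vectors satisfying $\|\alpha_i\|\,\|\alpha'_j\|\le\Gamma$ for all $i,j$, where $\Gamma\ge1$. If*

$$p\ge9m,\qquad p\rho\le\tfrac18,\qquad \rho p^{3/2}\ge C\,\Gamma\sqrt{\log N},$$

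*then there are branch outputs depending on $(i,h)$ and trunk outputs depending on $j$ for which Eq. (1) returns exactly $hM_{ij}$, with all $|s_k|<\Lambda$.*

*Proof.* See Appendix C. ∎

The exponent $3/2$ comes from balancing two quantities. Sampling $p$ modes gives a uniform error of order $\Gamma\sqrt{\log N/p}$. Applying $U$ a number of times proportional to $p$ collapses an interval of length of order $p\rho$ to a point.

## 5 Computing with rounding errors: Results

We now apply these operations to the advection problem.

### 5.1 Small total rounding error

**Theorem 3.** *For every $p$, we have $\mathcal E_p\le Cp^{-1/(2d)}$. If $p\ge9m$ and $p\rho\le1/8$, then also*

$$\mathcal E_p\le\begin{cases}C\exp(-cX^{2/3}),&d=1,\\[2pt] C\big(\sqrt{\log(2+X)}\,/X\big)^{1/(d-1)},&d=2,3.\end{cases}$$

*Proof.* See Appendix D. ∎

Together with Theorem 1, this locates the end of the barrier.

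**Corollary 3.1.** *Let $p_*=\rho^{-2d/(2d+1)}$ and $p\rho\le1/8$. If $p\le p_*$, then $\mathcal E_p=\Theta(p^{-1/(2d)})$. If $p\ge\max\{p_*,9m\}$, then $\mathcal E_p\le Ce^{-cp/p_*}$ for $d=1$, and*

$$cX^{-1/(d-1)}\le\mathcal E_p\le CX^{-1/(d-1)}\big(\log(2+X)\big)^{1/(2d-2)}\qquad\text{for }d=2,3.$$

*Proof.* The condition $p\le p_*$ is equivalent to $X\le p^{(d-1)/(2d)}$. For $d=1$, we have $X^{2/3}=p/p_*$. Now apply Theorems 1 and 3. ∎

In two dimensions, for instance, the rate changes from $p^{-1/4}$ to $\rho^{-1}p^{-3/2}$, up to a logarithm, at $p_*=\rho^{-4/5}$. No large intermediate values are needed, since $\Lambda=32$ is allowed. For fixed $\Lambda$, a coarser accumulator has a smaller threshold $p_*$.

### 5.2 Large total rounding error

Once $p\rho$ exceeds a constant, the accumulator can compute at scale $\Delta$ and then amplify the result to the full height of the pulse.

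**Theorem 4.** *If $p\ge8/\rho+9m$, then*

$$\tfrac17\,2^{-\beta p/2}\le\mathcal E_p\le C2^{-cp}\quad(d=1),\qquad\quad \mathcal E_p\le C2^{-c\min\{\sqrt p,\,2^a\}}\quad(d=2,3).$$

*The lower bound holds for all $p$ and every summation order.*

*Proof.* See Appendix E. ∎

This gives a second transition, at $p$ of order $1/\rho$ when $m=O(1/\rho)$. For $d=2,3$ and $p\le1/(8\rho)$, Theorem 1 shows that the error is at least $c\rho^{1/(2d-2)}$. At $p\ge8/\rho+9m$, it is at most $C2^{-c/\sqrt\rho}$. For $d=1$, the corresponding bounds are $ce^{-C/\sqrt\rho}$ and $Ce^{-c/\rho}$.

### 5.3 An explicit float16 example

The constants above are not optimized. With large partial sums, a small explicit construction is available.

**Proposition 1.** *Let $d=1$, with float16 storage, a float32 accumulator, and $\Lambda=2^{24}$. A network with 49 modes returns $\mathcal G(v)(i/2048)$ exactly for all $0\le i<2048$ and all inputs $v$ of Sec. 2.1. In exact arithmetic, this requires more than 1100 modes.*

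*Proof.* See Appendix F. ∎

For $h=1$, nine modes suffice. A binary summation tree with more than 128 leaves has depth at least eight, so it adds some nine leaves in sequence when all other leaves are zero. The unit-height example therefore works for every fixed, known summation order as soon as $p>128$.

## 6 Conclusions

We have shown that the Kolmogorov barrier for DeepONets on advection problems depends on the arithmetic. Under rounding to nearest, it holds up to $\rho^{-2d/(2d+1)}$ modes and fails within a logarithmic factor of this number, in the range covered by Corollary 3.1. In two and three dimensions, the upper and lower bounds agree up to a logarithm for all $9m\le p\le1/(8\rho)$. At the level of approximation error, matching the accuracy of exact arithmetic is thus far from the best that mixed precision can achieve. The effect comes from the accumulator, so a pure float32 network has it as well.

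Several limitations remain. We count modes, and we do not bound the number of sensors or the size of the subnetworks. We do not claim that training finds these networks, or that they explain the experiments of Ref. [1]. The upper bounds assume Eq. (1), whereas GPU kernels may use blocked sums and other rounding rules. Theorem 3 describes scaling across formats, and its range may be too short to observe in present ones. Finally, for $d=1$ the exponents $X^{2/3}$ and $X$ do not match, and for $d=2,3$ we have not proved that Theorem 4 is sharp.

## Appendix A: Proof of Theorem 1

It suffices to prove the bound for each fixed $(w,h)$. Put $R=w/2$ and $K(\xi,y)=\mathcal G(v)(y)$. For a kernel $F$, write $\|F\|^2=\mathbb E_\xi\int F(\xi,y)^2dy$. Let $\varepsilon=\|\widehat{\mathcal G}-K\|$.

**Decomposition.** The exact inner product $A=\sum_kb_kt_k$ has rank at most $p$. In any summation order, there are at most $p$ roundings of size at most $\rho$. The final rounding has error at most $u\max\{1,|\widehat{\mathcal G}|\}$ [19]. Since $0\le K\le2$ and $u\le1/16$,

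$$|\widehat{\mathcal G}-A|\le\eta+|\widehat{\mathcal G}-K|,\qquad\eta:=p\rho+2u\le\tfrac14 .$$

Hence $K-A=F_1+F_2$, with $|F_1|\le\eta$ pointwise and $\|F_2\|\le2\varepsilon$.

Let $q=\lceil p^{1/d}\rceil$ and divide the domain into cubes of side $1/q$. Let $K_0(\xi,\cdot)$ be constant on each cube and equal to $K(\xi,\cdot)$ at its center. Then $\|K-K_0\|\le Cq^{-1/2}$ and $q^d\le8p$, so

$$\operatorname{rank}(A-K_0)\le9p,\qquad\|A-K_0\|\le Cq^{-1/2}+\eta+2\varepsilon.\tag{A.1}$$

**A functional that measures the jump.** Let $z_1=c_0/q$, where $c_0\le0.05$ is a small constant fixed below, and let $0<z_0\le z_1/2$. We define a random offset $z$ and a number $Z$ as follows.

- For $d=1$, put $Z=\log(z_1/z_0)$, and let $z$ have density $1/(Zz)$ on $[z_0,z_1]$.
- For $d=2,3$, put $Z=z_0^{-(d-1)/2}$, and let $z$ be uniform on $[z_0,2z_0]$.

Let $\omega$ be uniform on the unit sphere, with $\xi,z,\omega$ independent. Taking points modulo one, define

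$$J(F)=\mathbb E\big[F(\xi,\xi+(R-z)\omega)-F(\xi,\xi+(R+z)\omega)\big].$$

Since $0.1\le R-z<R<R+z<1/2$, we have $J(K)=h\ge1$. Also, $|J(F_1)|\le2\eta\le1/2$.

Given $z$ and $\omega$, the first point has density at most $0.4^{-d}$, and the two points are at distance at most $2z_1$. They lie in different cubes with probability at most $Cqz_1$. We fix $c_0$ so that $|J(K_0)|\le1/8$.

Next, $J(F)=\mathbb E_\xi\int F(\xi,y)W(y-\xi)\,dy$, where $W$ is the difference of the densities of $(R-z)\omega$ and $(R+z)\omega$. For $d=1$, we have $\|W\|_{L^2}^2\le CZ^{-2}\int_{z_0}^{z_1}z^{-2}dz$ and $Z\ge\log2$. For $d=2,3$, the function $W$ is bounded by $C/z_0$ and supported on a set of measure at most $Cz_0$. In both cases $\|W\|_{L^2}\le Cz_0^{-1/2}$, so

$$|J(F_2)|\le C_1\varepsilon z_0^{-1/2}.\tag{A.2}$$

**Kernels of low rank.** The Fourier coefficients of $W$ are

$$\widehat W(k)=\mathbb E\big[\phi((R-z)\kappa)-\phi((R+z)\kappa)\big],\qquad\kappa=2\pi|k|.$$

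Here $\phi(x)$ is $\cos x$, the Bessel function $J_0(x)$, or $(\sin x)/x$, for $d=1,2,3$ respectively. In particular, $\widehat W(0)=0$. For $d=1$,

$$|\widehat W(k)|\le\frac2Z\Big|\int_{z_0}^{z_1}\frac{\sin\kappa z}{z}\,dz\Big|\le\frac CZ .$$

For $d=2,3$, the bound $|\phi(x)|+|\phi'(x)|\le Cx^{-(d-1)/2}$ gives, for $k\ne0$,

$$|\widehat W(k)|\le C\kappa^{-(d-1)/2}\min\{1,\kappa z_0\}\le Cz_0^{(d-1)/2}=C/Z.$$

Thus convolution with $W$ has norm at most $C/Z$ on $L^2$.

Write a kernel of rank $r$ as $F=\sum_{j\le r}f_j(\xi)g_j(y)$ with orthonormal $g_j$. The density of $\xi$ is bounded, so two applications of the Cauchy–Schwarz inequality give

$$|J(F)|\le\frac CZ\sum_{j\le r}(\mathbb Ef_j^2)^{1/2}\le\frac{C\sqrt r}{Z}\|F\|.\tag{A.3}$$

**Choice of scale.** We apply $J$ to $K=K_0+(A-K_0)+F_1+F_2$. By Eqs. (A.1)–(A.3),

$$1\le\frac18+\frac{C\sqrt p}{Z}\big(q^{-1/2}+\eta+\varepsilon\big)+\frac12+C_1\varepsilon z_0^{-1/2}.$$

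Put $c_1=\min\{1,1/(8C_1)\}$, and suppose that $\varepsilon\le c_1\sqrt{z_0}$. Then $\varepsilon\le q^{-1/2}$, and the last display implies $Z\le C\sqrt p\,(q^{-1/2}+\eta)$. Since $\rho\ge2^{-a}\ge u^3$, we have $\eta\sqrt p\le X+2X^{1/3}\le3X+2$. Therefore

$$Z\le C_2Y,\qquad Y:=p^{(d-1)/(2d)}+X .$$

Now choose $z_0$ so that $Z=C_3Y$, where $C_3>C_2$. A sufficiently large absolute constant $C_3$ ensures $z_0\le z_1/2$. For this choice the supposition is false, so $\varepsilon>c_1\sqrt{z_0}$. Finally,

$$\sqrt{z_0}=\sqrt{c_0/p}\;e^{-C_3(1+X)/2}\quad(d=1),\qquad\sqrt{z_0}=(C_3Y)^{-1/(d-1)}\quad(d=2,3).$$

These are the stated bounds. ∎

## Appendix B: Proof of Lemma 1

In parts 1 and 2, adding $B$ is exact and gives a number in $[3B/4,5B/4]$.

For part 1, suppose first that $s<0$. Then $B+s\le B-2\rho$, and each increment $\frac34\rho$ is rounded to a step of $\rho$. If $s\ge0$, the next accumulator number is $2\rho$ away, and both increments are lost.

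For part 2, if $s\le0$, each decrement is rounded to a step of $-\rho$. If $s>0$, then $B+s\ge B+2\rho$, and both decrements are lost. In all cases, the subtraction of $B$ is exact.

For part 3, note that $h$ is a multiple of $2^{1-m}$. If $\Delta\le2^{1-m}$, there is nothing to do. Otherwise, take $\delta=\Delta/2,\Delta/4,\dots,2^{1-m}$ in this order, and put $B'=2^a\delta\in[2,B]$. If the binary digit of $h$ with weight $\delta$ is one, we add the four modes

$$B',\quad-\tfrac34\delta,\quad-B',\quad\delta.$$

If the digit is zero, we switch them off. The spacing is $\delta$ just below $B'$ and $2\delta$ on $[B',2B']$. The partial sum $0$ and a partial sum $H'\in[1,2)\cap2\delta\mathbb Z$ therefore evolve as

$$0\to B'\to B'-\delta\to-\delta\to0,\qquad H'\to B'+H'\to B'+H'\to H'\to H'+\delta.$$

Each group of four modes restores one digit of $h$, and there are at most $m-1$ groups. ∎

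## Appendix C: Proof of Theorem 2

We use two standard results.

- *Grothendieck's inequality, in dual form* [20]. Under the hypothesis on $M$, for every $\gamma\ge2\Gamma$ there are jointly distributed random signs $\sigma_i,\tau_j$ with $\mathbb E\,\sigma_i\tau_j=M_{ij}/\gamma$.
- *Hoeffding's maximal inequality* [21]. The partial sums $S_k$ of $r$ independent variables in $[-\lambda,\lambda]$ satisfy $\Pr(\max_{k\le r}|S_k-\mathbb ES_k|\ge x)\le2e^{-x^2/(2r\lambda^2)}$.

Let $\gamma\in[2\Gamma,4\Gamma)$ be a power of two. Let $r$ be the largest power of two not exceeding $p/34$, which exists because $p\ge9m\ge36$. Put

$$\eta=r\Delta\le\tfrac14,\qquad\lambda=4\gamma/r.$$

For a sufficiently large constant in the hypothesis,

$$\eta\sqrt r=\Delta r^{3/2}\ge32\gamma\sqrt{\log N}.\tag{C.1}$$

It follows that $\Delta\le\lambda\le1$ and $2/r\le\eta/2$. Since $\lambda$ is a power of two, it is a multiple of $\Delta$.

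**Linear approximation.** Draw $r$ independent copies of the signs, and put $S_k(i,j)=\lambda\sum_{l\le k}\sigma_i^{(l)}\tau_j^{(l)}$. Its mean is $4kM_{ij}/r$. By Eq. (C.1), the bound

$$\max_{k\le r}\big|S_k(i,j)-4kM_{ij}/r\big|\le\eta/2$$

fails for a given entry with probability at most $2\exp(-\eta^2r/(128\gamma^2))\le2N^{-8}$. We fix signs for which it holds for all entries.

These $r$ terms are the first modes. Given $h$, the branch keeps the first $k$ of them, where $|4k/r-(H+2\eta)|\le2/r$, and switches off the rest. The partial sums are multiples of $\Delta$ and are below $3$ in modulus, so they are computed exactly. The result $s$ satisfies

$$|s-(H+2\eta)M_{ij}|\le\eta.$$

**Removal of the error.** Recall that $2r\Delta=2\eta$. The next modes act as follows.

| Operation | Result if $M_{ij}=0$ | Result if $M_{ij}=1$ |
|---|---|---|
| Add $-\eta$ | in $[-2\eta,0]$ | in $[H,H+2\eta]$ |
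| Apply $U$, $2r$ times | $0$ | in $[H,H+2\eta]$ |
| Add $-H$ and $-2\eta$ | $-H-2\eta$ | in $[-2\eta,0]$ |
| Apply $U$, $2r$ times | $-H$ | $0$ |
| Add $H$ | $0$ | $H$ |

All these values are multiples of $\Delta$ with modulus below $3\le\Lambda/8$, so Lemma 1 applies. Part 3 of the lemma then gives $hM_{ij}$, which the final rounding leaves unchanged. The number of modes is at most

$$r+16r+4+4(m-1)=17r+4m\le p. \qquad ∎$$

## Appendix D: Proof of Theorem 3

For the first bound, divide the domain into $\lfloor p^{1/d}\rfloor^d$ equal cubes. Let the trunk return their indicators, and let the branch return the values of $v$ at their centers. No rounding occurs, and the output is wrong only on cubes that meet the boundary of the ball. The error is at most $Cp^{-1/(2d)}$.

For the second bound, let $n=2^\ell\ge2$ and divide the domain into cells of side $1/n$. Round $w/2$ and the coordinates of $\xi$ down to multiples of $1/n$. Let $M$ have one row for each of the $n^{d+1}$ balls with such parameters in $[0,1)$, and one column for each cell. An entry is one if the center of the cell lies in the ball. Then $N=n^{2d+1}$.

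The function $hM$ agrees with the target outside a $C/n$ neighborhood of the boundary of the true ball. An exact representation of $hM$ therefore has error at most $Cn^{-1/2}$.

To factor $M$, write the union of the cells in row $i$ as the disjoint union of its maximal dyadic cubes. The parent of any such cube, if it has one, contains a cell center inside the ball and a cell center outside it. The parent thus meets the sphere. Consequently, there are at most $C2^{k(d-1)}$ maximal cubes of side $2^{-k}$.

We index coordinates by dyadic cubes. Let $\alpha_i$ have entry $2^{-k(d-1)/4}$ at each of these maximal cubes of side $2^{-k}$. Let $\alpha'_j$ have entry $2^{k(d-1)/4}$ at the cube of side $2^{-k}$ that contains cell $j$, for $0\le k\le\ell$. All other entries are zero. Then $\langle\alpha_i,\alpha'_j\rangle=M_{ij}$, and

$$\|\alpha_i\|\,\|\alpha'_j\|\le C\sum_{k=0}^{\ell}2^{k(d-1)/2}.$$

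Theorem 2 now applies whenever

$$X\ge C(\log n)^{3/2}\quad(d=1),\qquad X\ge Cn^{(d-1)/2}\sqrt{\log n}\quad(d=2,3).$$

Taking the largest admissible $n$ gives the result. If no $n\ge2$ is admissible, then $X$ is bounded by a constant, and the zero network satisfies the claimed bound. ∎

## Appendix E: Proof of Theorem 4

**Monotone maps.** We measure the accumulator in units of $\Delta$. Let $f$ map $\{-n,\dots,n\}$ into itself with increments in $\{0,1\}$, where $n\ge1$ and $2n+1\le2^{a-3}$. We claim that $O(n)$ modes map every $j$ in this set to $f(j)$.

First add $n$, in unit steps. Then, for $i=-n+1,\dots,n$, subtract one, and apply $U$ if $f(i)=f(i-1)$. The steps with $i\le j$ bring the accumulator from $j+n$ to zero, and $U$ has no effect during them. In every later step, the accumulator is negative after the subtraction, so its net change is $-(f(i)-f(i-1))$. The result is $f(j)-f(n)$, and we finish by adding $f(n)$ in unit steps. The argument of $U$ always has modulus at most $2n+1$, as Lemma 1 requires.

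**Sign of a long integer.** Suppose that

$$\Phi(v,y)=\sum_{i=0}^{L-1}2^i\varphi_i(v,y),$$

where each $\varphi_i$ is a sum of at most $k$ products $\sigma(v)\tau(y)$ with factors in $\{0,\pm1\}$, and $4k+1\le2^{a-3}$. Define

$$j_0=0,\qquad j_{i+1}=\lfloor(j_i+\varphi_i)/2\rfloor.$$

By induction, $|j_i|\le k$, and $j_L=\lfloor\Phi/2^L\rfloor$. Each step costs $O(k)$ modes, by the claim with $n=2k$. One more application, with $f(j)=\mathbf 1\{j\ge0\}$, leaves the value $\Delta\mathbf 1\{\Phi\ge0\}$ in the accumulator. This uses $O(kL)$ modes in total.

**Amplification.** We next apply $D$ exactly $H/\Delta-1$ times, with the branch switching off the unused copies. The two possible values become $\Delta-H$ and $\Delta$. Adding $H$ and $-\Delta$ turns them into $0$ and $H$, and part 3 of Lemma 1 gives $h\mathbf 1\{\Phi\ge0\}$. This stage uses at most $4/\rho+4m\le p/2$ modes, which leaves $p/2$ modes for computing the sign.

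**One dimension.** Put $Y=\lfloor2^\ell y\rfloor$. Since $w>1/4$, the function $v$ has at most one jump in each quarter $I$ of $[0,1)$. Outside the cells of length $2^{-\ell}$ that contain a jump, it equals $h\mathbf 1\{\Phi\ge0\}$, where

$$\Phi=\sum_I\mathbf 1_I(y)\,\sigma_I(v)\,\big(Y-P_I(v)\big)$$

for suitable signs $\sigma_I(v)$ and integers $0\le P_I(v)\le2^\ell$. Expanding in binary gives $k=8$ and $L=\ell+1$. We may take $\ell=\lfloor cp\rfloor$, and the error is at most $C2^{-\ell/2}$.

**Two and three dimensions.** Let $Y,\Xi,P$ be $2^\ell y$, $2^\ell\xi$, $2^\ell w/2$ rounded down coordinatewise, and put

$$\Phi=(P^2-|\Xi|^2)+2\,\Xi\cdot Y-|Y|^2=P^2-|Y-\Xi|^2 .$$

Then $h\mathbf 1\{\Phi\ge0\}$ equals the target outside a set of measure $C2^{-\ell}$. The term $P^2-|\Xi|^2$ depends only on $v$, and $|Y|^2$ depends only on $y$. Expanding these terms and the coordinates of $\Xi$ and $Y$ in binary gives $k=d\ell+2$ and $L=2\ell+2$. We may take $\ell=\lfloor c\min\{\sqrt p,2^a\}\rfloor$, and the error is again at most $C2^{-\ell/2}$. In either case, if $\ell=0$, the zero network satisfies the bound.

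**Lower bound.** Let $d=1$ and fix $(w,h)$. The branch takes at most $2^{\beta p}$ values, so the network has at most this many output functions. The squared $L^2$ distance between the targets with centers $\xi$ and $\xi'$ is

$$2h^2\min\{|\xi-\xi'|,w\}\ge|\xi-\xi'|.$$

One output function is therefore within distance $\varepsilon$ of the target only for a set of centers of diameter at most $4\varepsilon^2$. Choose $\varepsilon^2=2^{-\beta p}/20$. These sets then have total length at most $0.2$, so the error exceeds $\varepsilon$ with probability at least $1/2$. Hence $\mathcal E_p^2\ge2^{-\beta p}/40$. ∎

## Appendix F: Proof of Proposition 1

Let the wave cover the grid indices $i_1\le i\le i_2$. The integer $q=(i-i_1)(i_2-i)$ is nonnegative exactly at these indices, and $-2^{22}<q\le2^{20}$. Write

$$i_1i_2=2^{11}\mu+\mu',\qquad i^2=2^{11}\nu+\nu',$$

with integers $0\le\mu,\mu',\nu,\nu'<2^{11}$. The first seven modes are

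| Mode | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2^{11}b_k$ | $2^{11}-\mu$ | $-\mu'$ | $-2^{11}$ | $-1$ | $i_1$ | $i_2$ | $1$ |
| $2^{12}t_k$ | $2^{11}$ | $1$ | $\nu$ | $\nu'$ | $i$ | $i$ | $1/2$ |

All $b_k$ and $t_k$ are float16 numbers. Every partial sum is a multiple of $2^{-24}$ with modulus below one, so it is exact in float32. Thus

$$s_7=\tfrac12+2^{-23}\big(q+\tfrac12\big)\in(0,1).$$

This number is above $1/2$ if $q\ge0$ and below $1/2$ otherwise.

Modes 8 and 9 add $2^{23}=2^{11}\cdot2^{12}$ and $-2^{23}$. The float32 spacing above $2^{23}$ is one, so $s_9=\mathbf 1\{q\ge0\}$. Here $\Delta=H=1$, and part 3 of Lemma 1 restores the height $h$ with 40 further modes.

In exact arithmetic, the number of modes is at least the rank of the matrix of sampled solutions. The left endpoint $\xi-w/2$ ranges over $[0,0.55]$, so the first nonzero index takes more than 1100 values. Rows with distinct first nonzero indices are linearly independent. ∎

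## References

[1] J. Hayford, J. Goldman-Wetzler, E. Wang, and L. Lu. Speeding up and reducing memory usage for scientific machine learning via mixed precision. arXiv:2401.16645, 2024.

[2] L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3, 2021.

[3] P. Micikevicius et al. Mixed precision training. *ICLR*, 2018.

[4] R. Tu et al. Guaranteed approximation bounds for mixed-precision neural operators. *ICLR*, 2024. arXiv:2307.15034.

[5] S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications* 6, 2022.

[6] S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. arXiv:2210.01074, 2022.

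[7] M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. *Proceedings of ALGORITMY*, 2016.

[8] J. Seidman, G. Kissas, P. Perdikaris, and G. J. Pappas. NOMAD: nonlinear manifold decoders for operator learning. *NeurIPS*, 2022.

[9] H. Dang, S. Schmidt, and J. Hesser. Smooth piecewise cutting for neural operator to handle discontinuities and sharp transitions. arXiv:2605.19823, 2026.

[10] J. Foerster. Nonlinear computation in deep linear networks. OpenAI blog, 2017.

[11] T. Murphy VII. GradIEEEnt half decent. *SIGBOVIK*, 2023.

[12] G. Hwang, Y. Park, W. Lee, and S. Park. Floating-point neural networks can represent almost all floating-point functions. *ICML*, 2025.

[13] Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

[14] S. Neumann, R. Gemulla, and P. Miettinen. What you will gain by rounding: theory and algorithms for rounding rank. arXiv:1609.05034, 2016.

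[15] C. Boutsikas, P. Drineas, and I. C. F. Ipsen. Small singular values can increase in lower precision. *SIAM Journal on Matrix Analysis and Applications* 45, 2024.

[16] T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *IEEE Conference on Computational Complexity*, 2009.

[17] B. S. Kashin, Yu. V. Malykhin, and K. S. Ryutin. Kolmogorov width and approximate rank. *Proceedings of the Steklov Institute of Mathematics* 303, 2018.

[18] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 1970.

[19] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society* 49, 2012.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
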